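\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\I}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\V}{\mathcal{V}}\newcommand{\K}{\mathcal{K}}\newcommand{\M}{\mathcal{M}}
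\newcommand{\eps}{\varepsilon}\newcommand{\teps}{\tilde{\varepsilon}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Worst-Case Inner Accuracy Required by the Shift-Invert
Residual Arnoldi Method and the Jacobi--Davidson Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-step analysis by Jia and Li suggests that the Shift-Invert Residual
Arnoldi (SIRA) method and the Jacobi--Davidson (JD) method with a fixed target
$\sigma$ need only three or four correct digits in each inner solve. We study
the worst case of the unrestarted methods in exact arithmetic, with the Ritz
value nearest to $\sigma$ selected at each step. For every sufficiently large
$\kappa$ we construct real normal matrices $\A$ of arbitrarily large order $n$,
with $\A-\sigma\I$ of condition number $\kappa$, on which the exact methods have
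residuals of order $2^{-k}$ at steps $k\le n-7$. A single suitably directed inner
error of relative size $O((2/\kappa)^{2k-4})$, at any such step $k\ge8$, makes
both methods break down with a large residual. Conversely, we prove a global
perturbation bound for any problem whose exact run is regular, meaning chiefly
that the selected Ritz values converge geometrically and stay separated from
the others. For regular problems whose residuals decay at most geometrically,
the two results match: following $m$ exact steps takes
$2m\log_{10}\kappa+O(m+\log\kappa)$ inner digits in the worst case. A second
example shows that the subspaces themselves can stagnate, without breakdown,
while the errors of the expansion vectors decay geometrically from an
arbitrarily small initial value.

\smallskip
{\bf Keywords.} The SIRA method, the JD method, inner iteration, outer
iteration, lower bound, normal matrix, breakdown, stagnation.

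\smallskip
{\bf AMS subject classifications.} 65F15, 15A18, 65F10.
\end{abstract}

\section{Introduction}

Let $\A\in\mathbb{C}^{n\times n}$ and a target $\sigma\in\mathbb{C}$ be given,
and suppose that the eigenvalues of $\A$ satisfy
$$
0<|\lambda_1-\sigma|<|\lambda_2-\sigma|\le\cdots\le|\lambda_n-\sigma|.
$$
The task is to compute $\lambda=\lambda_1$ and a unit eigenvector $\bx$ for it.
The Shift-Invert Residual Arnoldi (SIRA) method \cite{leestewart} and the
Jacobi--Davidson (JD) method \cite{sleijpen} with the fixed target $\sigma$
extract a Ritz pair from a subspace and then enlarge the subspace by the
solution of an inner linear system. This system involves $\A-\sigma\I$, and its
right-hand side is the residual of the Ritz pair. It is solved iteratively, so
the cost of the methods depends on how accurate its solution must be.

For the Shift-Invert Arnoldi (SIA) method, the relaxation theory of Simoncini
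\cite{simoncini} and of Freitag and Spence \cite{freitag} prescribes initial
inner tolerances proportional to the outer tolerance. The attraction of SIRA
and JD is that they appear to need much less. Lee and Stewart \cite{leestewart}
analyzed this phenomenon under additional assumptions, and Notay \cite{notay}
and Hochstenbach and Notay \cite{hochstenbach} related inner and outer progress
for a single JD correction.

The work closest to ours is that of Jia and Li \cite{jiali}. Let $\eps$ be the
relative error of an inner solution, and let $\teps$ be its relative error after
orthogonalization against the current subspace. They prove two things. First,
$\eps\le C\teps$ with a typically moderate $C$ \cite[Theorem~3]{jiali}. Second,
if $\teps$ is small, then an exact and an inexact expansion \emph{of the same
subspace} approximate $\bx$ almost equally well \cite[Theorem~4]{jiali}. They
conclude that tolerances between $10^{-4}$ and $10^{-3}$ generally preserve the
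number of outer iterations, and they regard an analysis of the accumulated
perturbations as apparently out of reach. Their approach has since been applied
to harmonic and refined variants \cite{jiali2} and to singular value problems
\cite{huangjia}. Sharp worst-case bounds in terms of the inner tolerance are now
available for flexible GMRES \cite{guettel}, but we know of none for SIRA or JD.

Some failure mechanisms are known. Ritz vectors need not converge when the
subspaces do \cite{jiastewart,shao}. The exact JD correction can lie in the
current subspace, an event that Genseberger and Sleijpen \cite{genseberger} and
Wu and Pang \cite{wupang} connect with defective Ritz values. These results do
not say how small an inner error can turn a well-behaved exact run into a
failure.

We answer that question. Let $\kappa$ be the condition number of $\A-\sigma\I$.
For all sufficiently large $\kappa$, we give a normal matrix with a well
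separated $\lambda$ on which the exact methods converge like $2^{-k}$, but a
single inner error $O((2/\kappa)^{2k-4})$ at step $k$ causes breakdown
(Theorem~\ref{thm:break}). Hence neither a fixed inner tolerance, nor any power
of the outer tolerance with an exponent independent of $\kappa$, is safe for
all normal matrices. On the same matrix we show that the one-step comparison
of subspaces has no global analogue (Theorem~\ref{thm:stag}). We then bound the
accumulated effect of all inner errors for an arbitrary matrix, under the
regularity conditions of Definition~\ref{def:reg} on the exact run
(Theorem~\ref{thm:global}). For regular problems whose residuals decay at most
geometrically, this shows that the order $\kappa^{-2m}$ for $m$ steps is sharp,
including the factor $2$ (Corollary~\ref{cor:sharp}).

All results concern exact arithmetic, standard Rayleigh--Ritz extraction and no
restarting. The errors in our examples are chosen adversarially. The examples
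are consistent with the inequalities and experiments in \cite{jiali}, but they
limit what can be inferred from them.

The paper is organized as follows. Section~\ref{sec:methods} describes the
methods and bounds $\teps$ in terms of $\eps$. Section~\ref{sec:exact} introduces
the example and analyzes the exact methods on it. Section~\ref{sec:fail}
contains the two failure results, and Section~\ref{sec:global} the global bound.
Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the 2-norm, the superscript $H$ for the conjugate
transpose and $\bP_\V$ for the orthogonal projector onto $\V$, and we set
$\sin\angle(\V,\by)=\dist(\by,\V)/\|\by\|$. Replacing $\A$ by
$(\A-\sigma\I)/(\lambda-\sigma)$ changes neither the subspaces nor the relative
inner errors. So from now on
$$
\sigma=0,\qquad\lambda=1,\qquad\B=\A^{-1},\qquad\kappa=\|\A\|\|\B\|\ge\|\A\|.
$$
Finally, $\K_k=\Span\{\bv,\B\bv,\ldots,\B^{k-1}\bv\}$ for the starting vector $\bv$.

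\section{The SIRA and JD methods and the accuracy of inner solves}
\label{sec:methods}

Algorithm~\ref{alg} states both methods. The selection rule in step 1 is the
one used in \cite[Section~6]{jiali}. We say that a method \emph{breaks down} at
step $k$ if $\br_k\ne\mathbf0$ and $\tilde\bu\in\V_k$.

\begin{algorithm}
\caption{SIRA and JD with the fixed target $\sigma=0$}\label{alg}
\begin{algorithmic}
\STATE Set $\V_1=\Span\{\bv\}$.
\FOR{$k=1,2,\ldots$}
\STATE 1. Take a Ritz pair $(\nu_k,\by_k)$ of $\A$ for $\V_k$ with $|\nu_k|$
minimal and $\|\by_k\|=1$.
\STATE 2. Set $\br_k=\A\by_k-\nu_k\by_k$ and $\bPi=\I-\by_k\by_k^H$.
\STATE 3. Find an approximate solution $\tilde\bu$ of $\A\bu=\br_k$ (SIRA), or an
approximate solution $\tilde\bu\perp\by_k$ of $\bPi\A\bPi\bu=-\br_k$,
$\bu\perp\by_k$ (JD).
\STATE 4. Set $\V_{k+1}=\V_k+\Span\{\tilde\bu\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Drop the index $k$ and let $\br\neq\mathbf0$. The exact inner solutions are
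\begin{equation}\label{exactsol}
\bu_S=\by-\nu\B\by,\qquad
\bu_J=\gamma\B\by-\by=\gamma\bPi\B\by,\qquad\gamma=\frac1{\by^H\B\by};
\end{equation}
see \cite[Theorem~1]{jiali}. The JD equation is uniquely solvable precisely when
$\by^H\B\by\ne0$. This is part of what we mean by a JD run, and we verify it in
our examples. With $\bu$ the exact solution, we use three measures of accuracy:
$$
\eps=\frac{\|\tilde\bu-\bu\|}{\|\bu\|},\qquad
\teps=\frac{\|(\I-\bP_\V)(\tilde\bu-\bu)\|}{\|(\I-\bP_\V)\bu\|},
$$
and the residual norm of $\tilde\bu$ in the inner system divided by $\|\br\|$,
denoted by $\eps_r$. A solve \emph{meets the tolerance} $\eta$ if at least one of
the three is at most $\eta$. In our examples all three will be small, so the
results do not depend on which measure is preferred.

\begin{Lem}\label{lem:convert}
Let $\nu\ne0$.

{\rm(a)} For any $\bd$, the approximate solutions $\bu_S+\bd$ and
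$\bu_J-(\gamma/\nu)\bPi\bd$ give the same expanded subspace, and both satisfy
$$
\teps\le\frac{\|\bd\|}{\dist(\bu_S,\V)},\qquad
\max\{\eps,\eps_r\}\le\max\Big\{1,\Big|\frac\gamma\nu\Big|\Big\}
\frac{\|\A\|\|\bd\|}{\|\br\|}.
$$

{\rm(b)} If a SIRA or JD solve meets the tolerance $\eta\le1/(2\kappa)$, then the
expanded subspace is $\V+\Span\{\B\by+\bff\}$ for some $\bff$ with
$\|\bff\|\le2\eta\kappa\max\{\|\B\|,1/|\nu|\}$.
\end{Lem}

\begin{proof}
The second vector in (a) is $-(\gamma/\nu)\bPi(\bu_S+\bd)$, and $\by\in\V$. This
gives the claims on the subspace and on $\teps$. The other bound follows from
$\|\br\|\le\|\A\|\|\bu\|$, which holds for both methods.

For (b), adding $\bP_\V(\bu-\tilde\bu)$ to $\tilde\bu$ preserves the expanded
subspace and gives $\eps\le\teps$. So we may assume $\eps\le\eta$ or
$\eps_r\le\eta$. Note that $\|\br\|=\|\bPi\A\by\|\le\|\A\|$. For SIRA either
condition gives $\|\tilde\bu-\bu_S\|\le\eta\kappa$, and we take
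$\bff=(\bu_S-\tilde\bu)/\nu$. For JD with $\eps\le\eta$ we take
$\bff=(\tilde\bu-\bu_J)/\gamma$, whose norm is at most $\eta\|\B\|$. For JD with
$\eps_r\le\eta$ we have $\A\tilde\bu=-\A\by+\beta\by+\bs$ for a scalar $\beta$,
where $\|\B\bs\|\le\eta\kappa\le1/2$. Then $\tilde\bu=-\by+\beta\B\by+\B\bs$, and
$\tilde\bu\perp\by$ forces $|\beta|\|\B\|\ge1/2$. Take $\bff=\B\bs/\beta$.
\end{proof}

The bounds in (a) are unchanged if $\br$, $\bu_S$ and $\bd$ are multiplied by a
common scalar, so we may apply them to unnormalized Ritz vectors.

The next lemma is a form of the known relation between minimal residual
polynomials and harmonic Ritz values \cite{freund}. We include the proof because
formula (\ref{action}) is needed later.

\begin{Lem}\label{lem:poly}
Let $\dim\K_k=k$, and let $p$ minimize $\|\A p(\B)\bv\|$ among polynomials of
degree at most $k$ with $p(0)=1$. Then $\A p(\B)\bv\perp\K_k$, and the Ritz values
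of $\A$ for $\K_k$ are the zeros of $t^kp(1/t)$. A Ritz value $\nu\ne0$ has, up to
scaling, the single Ritz vector
$$
\hat\by=\hat p(\B)\bv,\quad\hat p(z)=\frac{p(z)}{1-\nu z},
\qquad\text{and}\qquad(\A-\nu\I)\hat\by=\A p(\B)\bv.
$$
If no Ritz value is zero, an exact step expands $\K_k$ to $\K_{k+1}$.
\end{Lem}

\begin{proof}
The competing vectors fill $\A\bv+\K_k$, so the shortest is orthogonal to $\K_k$.
For $\deg\phi<k$ we have
\begin{equation}\label{action}
\A\phi(\B)\bv=(X\phi)(\B)\bv+\phi(0)\A p(\B)\bv,\qquad
X\phi=\frac{\phi-\phi(0)p}{z}.
\end{equation}
Thus $X$ represents the compression of $\A$ to $\K_k$. In the monomial basis it
is a companion matrix of $t^kp(1/t)$, and $X\phi=\nu\phi$ reads
$(1-\nu z)\phi=\phi(0)p$. The exact SIRA solution is a multiple of $p(\B)\bv$, and
$\deg p=k$ if no Ritz value is zero.
\end{proof}

To guarantee a small $\teps$ by controlling $\eps$, one needs an inequality in
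the direction opposite to \cite[Theorem~3]{jiali}. Here is one.

\begin{Thm}\label{thm:reverse}
Let $\dim\V=k$, and suppose that the Ritz values $\nu^{(1)},\ldots,\nu^{(k)}$ for
$\V$ are nonzero. Then in SIRA
$$
\sin\angle(\V,\bu_S)\ge\prod_{i=1}^k\frac{|\nu^{(i)}|}{\|\A\|},
\qquad\text{and hence}\qquad
\teps\le\eps\prod_{i=1}^k\frac{\|\A\|}{|\nu^{(i)}|}.
$$
\end{Thm}

\begin{proof}
Let the columns of $\bV$ be an orthonormal basis of $\V$, and put
$\bH=\bV^H\A\bV$ and $\bu=\bu_S/\|\bu_S\|$. Since $\bV^H\A\bu=\mathbf0$, we have
$\bH=\bV^H\A(\I-\bu\bu^H)\bV$, and so
$\bH^H\bH\preceq\|\A\|^2\bV^H(\I-\bu\bu^H)\bV$. Taking determinants gives
$|\det\bH|^2\le\|\A\|^{2k}(1-\|\bV^H\bu\|^2)$. Finally,
$\teps\le\eps/\sin\angle(\V,\bu_S)$.
\end{proof}

The factor in this theorem can grow exponentially with $k$. We show next that
the growth is real.

\section{A normal matrix and convergence of the exact methods}\label{sec:exact}

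Let $n=N+2$, and denote the coordinate vectors of $\mathbb{C}^n$ by $\bx$, $\bx_2$
and $\be_j$, with $j$ taken modulo $N$. Define
\begin{equation}\label{example}
\A\bx=\bx,\quad\A\bx_2=2\bx_2,\quad\A\be_j=\kappa\be_{j-1},\qquad
\bv=\bx+\delta\bx_2+\kappa^{-1}\be_1,
\end{equation}
where $0<\delta\le1$. The matrix is real and normal and has condition number
$\kappa$. Its eigenvalues are $1$, $2$ and $\kappa$ times the $N$th roots of unity.
The last block is a multiple of the cyclic shift, the classical example of
GMRES stagnation \cite{nachtigal}.

In this section and the next, $\kappa\ge\kappa_0$ for a sufficiently large
absolute constant $\kappa_0$. The constants implied by $O(\cdot)$ are absolute,
and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. We put
$$
h=\kappa^{-2},\qquad q=2/\kappa,\qquad E_k(t)=1+t+\cdots+t^{k-1}.
$$
For $p(z)=\sum p_jz^j$ we have
\begin{equation}\label{coords}
\begin{aligned}
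p(\B)\bv&=p(1)\bx+\delta p(\tfrac12)\bx_2+\textstyle\sum_jp_j\kappa^{-j-1}\be_{j+1},\\
\A p(\B)\bv&=p(1)\bx+2\delta p(\tfrac12)\bx_2+\textstyle\sum_jp_j\kappa^{-j}\be_j.
\end{aligned}
\end{equation}
In particular $\dim\K_k=k$ and $\K_k\subset\Span\{\bx,\bx_2,\be_1,\ldots,\be_k\}$
for $k\le N$. On the cyclic block $\B=h\A^H$. Therefore every unit vector $\by$
with $\nu=\by^H\A\by$ satisfies
\begin{equation}\label{yBy}
\by^H\B\by=h\bar\nu+(1-h)|\bx^H\by|^2+(\tfrac12-2h)|\bx_2^H\by|^2.
\end{equation}

\begin{Lem}\label{lem:exact}
Let $2\le k\le N-5$ and $q^{k-2}\le\delta\le1$. The following hold for $\K_k$.

{\rm(a)} Exactly one Ritz value $\nu_k$ has modulus at most $3/2$. It is real, and
$\nu_k=1+O(h^{k-1})$. The product of the moduli of all the Ritz values is
$\asymp2^k$.

{\rm(b)} The unit Ritz vector $\by_k$ and its residual satisfy
$\|\br_k\|\asymp2^{-k}$, $\tan\angle(\by_k,\bx)=O(2^{-k})$ and
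$\by_k^H\B\by_k\asymp1$.

{\rm(c)} If $\delta=1$ and $p$ is as in Lemma~\ref{lem:poly}, then
$\hat\br_k:=\A p(\B)\bv=a\bx+a'\bx_2+\sum_{j=0}^k\varrho_j\be_j$ is real, with
$$
0<|a|+|a'|=O(q^{2k-2}),\quad\varrho_0=1,\quad|\varrho_k|\asymp q^k,\quad
\varrho_j=O(q^{2k-2-j})\ \ (1\le j\le k).
$$
\end{Lem}

\begin{proof}
Write $\chi(t)=t^kp(1/t)=t^k+\sum_{l<k}c_lt^l$. By (\ref{coords}), the $c_l$
minimize
$$
\frac{|\chi(1)|^2}{s_1}+\frac{|\chi(2)|^2}{s_2}+\sum_{l<k}h^{-l}|c_l|^2,
\qquad s_1=h^k,\quad s_2=\frac{q^{2k}}{4\delta^2}.
$$
Our assumptions give $s_1,s_2\le4h^2$. The minimizer is real, and with
$b_i=\chi(i)/s_i$ the normal equations are
\begin{equation}\label{normal}
c_l=-h^l(b_1+2^lb_2),\qquad0\le l<k.
\end{equation}
Let $M=\max\{|c_0|,|c_1|\}$. The equations for $l=0,1$ give $|b_i|\le2M/h$. Hence
\begin{equation}\label{cl}
\chi(1),\ \chi(2)=O(hM),\qquad|c_l|\le8M(2h)^{l-1}\quad(1\le l<k).
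\end{equation}
It follows that $\chi(t)=t^k+c_1t+c_0+O(hM)$ for $|t|\le2$. Setting $t=1$ and $t=2$
yields
$$
c_0=2^k-2+O(hM),\qquad c_1=1-2^k+O(hM).
$$
As $h$ is small, $M\asymp|c_0|\asymp2^k$, and
$$
\chi(t)=(t-1)\big(E_k(t)-E_k(2)\big)+O(2^kh),\qquad|t|\le2.
$$

For $|t|\le3/2$ we have
$2^{k+1}\ge|E_k(t)-E_k(2)|\ge2^{k-1}-(3/2)^{k-1}\ge2^{k-3}$. By Rouch\'e's theorem
$\chi$ has exactly one zero $\nu_k$ in this disc. It is real, and $\nu_k=1+O(h)$.
The polynomial $\hat\chi(t)=\chi(t)/(t-\nu_k)$ has no zero in the disc and has
modulus $\asymp2^k$ on its boundary. So $|\hat\chi(1)|\asymp2^k$, and
$|1-\nu_k|=s_1|b_1|/|\hat\chi(1)|=O(h^{k-1})$. The product of the moduli of the
Ritz values is $|c_0|$. This proves (a).

The Ritz vector $\hat\by$ of Lemma~\ref{lem:poly} has
$\bx^H\hat\by=\hat p(1)=\hat\chi(1)$. Its residual has $\be_0$-coordinate $1$ and
norm at most $\|\A\bv\|\le\sqrt6$. The matrix $\A$ is normal, and its eigenvalues
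other than $1$ are at distance at least $1/2$ from $\nu_k$. So the part of
$\hat\by$ orthogonal to $\bx$ has norm at most $2\sqrt6$. These facts and
(\ref{yBy}) prove (b).

In (c) we have $\varrho_j=c_{k-j}\kappa^{-j}$ for $j\geq1$, $a=s_1b_1$ and
$a'=2^{1-k}s_2b_2$. The estimates follow from (\ref{cl}), $|c_0|\asymp2^k$ and
$b_i=O(2^k/h)$. If $a=a'=0$, then (\ref{normal}) would give $c_0=0$.
\end{proof}

For $\delta=1$ the first step has $\nu_1=3/(2+h)$, $\|\br_1\|\asymp1$ and
$\by_1^H\B\by_1\asymp1$. Hence exact SIRA and exact JD generate $\V_k=\K_k$, and
\begin{equation}\label{rate}
\|\br_k\|\asymp2^{-k},\qquad1\le k\le N-5.
\end{equation}
The right Ritz value is selected at every step, and the eigenvalue $1$ of $\B$ is
separated from the others by $\|\B\|/2$. This is the situation regarded as
favorable in \cite{jiali}.

Part (c) reveals the difficulty. Since $\hat\br_k=\be_0+O(q^{k-2})$, SIRA solves
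almost the same linear system at every step. For $k\ge3$ the previous solution
$\B\hat\br_{k-1}$, which lies in $\V_k$, already has the relative residual
$O(q^{k-3})$ in the $k$th system. Consequently
$\sin\angle(\V_k,\bu_S)=O(q^{k-4})$, while the lower bound in
Theorem~\ref{thm:reverse} is $\asymp q^k$.

\section{Breakdown and stagnation of the inexact methods}\label{sec:fail}

Orthogonalization thus magnifies an inner error by about $q^{-k}$. In turn, a
change of about $q^k$ in the expansion vector suffices to move a Ritz value onto
the target. The two effects multiply.

\begin{Thm}\label{thm:break}
Consider {\rm(\ref{example})} with $\kappa\ge\kappa_0$ and $\delta=1$, and let
$8\le k\le N-5$. For each of SIRA and JD there is an approximate inner solution
at step $k$ with
$$
\max\{\eps,\eps_r\}=O(q^{2k-4}),\qquad\teps=O(q^{k-4}),
$$
such that, if all other inner systems are solved exactly, SIRA breaks down at
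step $k+1$ and JD at step $k+2$. After step $k$ the selected Ritz pair is unique
up to scaling, and its residual norm is at least $\|\A\|/2$.
\end{Thm}

\begin{proof}
Write $\hat\br=\hat\br_k$. By Lemma~\ref{lem:exact}(c),
\begin{align*}
m_1&:=\kappa\,\hat\br^H\B\hat\br
=\kappa(a^2+a'^2/2)+\textstyle\sum_{j=0}^{k-1}\varrho_j\varrho_{j+1}=O(q^{2k-3}),\\
m_2&:=\kappa^2\hat\br^H\B^2\hat\br
=\kappa^2(a^2+a'^2/4)+\textstyle\sum_{j=0}^{k-2}\varrho_j\varrho_{j+2}=O(q^{2k-4}).
\end{align*}
For real $\alpha,\beta$ put $\bg=\hat\br+\alpha\be_{-1}+\beta\be_{-2}$. The indices
$-2,\ldots,k+2$ are distinct modulo $N$, so
$$
\kappa\,\bg^H\B\bg=m_1+\alpha(1+\beta),\qquad
\kappa^2\bg^H\B^2\bg=m_2+\alpha\varrho_1+\beta.
$$
Take $\beta=-m_2-\alpha\varrho_1$. By the intermediate value theorem, the first
expression then vanishes for some $\alpha$ with $|\alpha|\le2|m_1|$. Thus
\begin{equation}\label{moments}
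\bg^H\B\bg=\bg^H\B^2\bg=0,\qquad\alpha=O(q^{2k-3}),\qquad\beta=O(q^{2k-4}).
\end{equation}

Use $\tilde\bu=\B\bg$ as the approximate solution of $\A\bu=\hat\br$, and for JD use
its counterpart from Lemma~\ref{lem:convert}(a). The error is
$\bd=\kappa^{-1}(\alpha\be_0+\beta\be_{-1})$, of norm $O(q^{2k-3})$. We have
$\|\hat\br\|\ge1$ and $\gamma/\nu_k=O(1)$. Both $\B\hat\br$ and $\tilde\bu$ have the
$\be_{k+1}$-coordinate $\varrho_k/\kappa$, so their distances from $\V_k$ are at
least $|\varrho_k|/\kappa\asymp q^{k+1}$. Lemma~\ref{lem:convert}(a) now gives the
stated accuracies.

We have $\V_{k+1}=\V_k+\Span\{\tilde\bu\}$. Put
$\mathcal W=\V_{k+1}+\Span\{\B\tilde\bu\}$. The vectors $\hat\br$, $\be_{-1}$ and
$\be_{-2}$ are orthogonal to $\V_k$. With (\ref{moments}) this shows that
$\A\tilde\bu=\bg\perp\mathcal W$. So $(0,\tilde\bu)$ is a Ritz pair for both
$\V_{k+1}$ and $\mathcal W$. Since $\bg=\be_0+O(q^{k-2})$, its normalized residual
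has norm $\|\bg\|/\|\B\bg\|\ge\kappa/2$.

Next we show that neither space has another Ritz vector for the value $0$. After
subtracting a multiple of $\tilde\bu$, such a vector would be
$\bw+\omega\B\tilde\bu$ with $\bw\in\V_k$ and
$\A\bw+\omega\tilde\bu\perp\V_{k+1}$. Let $\bH$ be the compression of $\A$ to $\V_k$.
By Lemma~\ref{lem:exact}(a) it is nonsingular, with
$\|\bH^{-1}\|\le\kappa^{k-1}/|\det\bH|=O(q^{1-k})$. If $\omega=0$, then
$\bH\bw=\mathbf0$ and $\bw=\mathbf0$. Otherwise scale so that $\omega=1$. Then
$\bH\bw=-\bP_{\V_k}\tilde\bu$, and $\|\tilde\bu\|=O(1/\kappa)$ gives
$\|\A\bw\|=O(q^{1-k})$. By (\ref{action}), $(\I-\bP_{\V_k})\A\bw=c\hat\br$ with
$c=O(q^{1-k})$. Testing against $\ba=(\I-\bP_{\V_k})\tilde\bu\in\V_{k+1}$, we get
$$
0=\|\ba\|^2+c\,\tilde\bu^H\hat\br
=\|\ba\|^2+c\,\tilde\bu^H(\bg-\alpha\be_{-1}-\beta\be_{-2})
=\|\ba\|^2-c\alpha\beta/\kappa.
$$
Here $\|\ba\|^2\ge|\varrho_k/\kappa|^2\asymp q^{2k+2}$, whereas
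$c\alpha\beta/\kappa=O(q^{3k-5})$. For $k\ge8$ and $\kappa\ge\kappa_0$ this is a
contradiction. The same argument shows that $\B\tilde\bu\notin\V_{k+1}$.

Step $k+1$ therefore selects $\nu=0$ and $\by=\tilde\bu/\|\tilde\bu\|$. By
(\ref{exactsol}), $\bu_S=\by$, and SIRA breaks down. For JD, (\ref{yBy}) and
$|a|+|a'|>0$ give $\by^H\B\by>0$, so the correction is $\bu_J=\gamma\B\by-\by$ and
$\V_{k+2}=\mathcal W$. Step $k+2$ selects the same pair and produces the same
correction, which now lies in the subspace.
\end{proof}

Suppose that the outer iteration stops when $\|\br_k\|\le tol$, with $tol$ small
and $N$ large. By (\ref{rate}), the error can be placed at a step
$k=\log_2(1/tol)-O(1)$ before this happens. An inner error of size
\begin{equation}\label{tolpower}
\kappa^{O(1)}\,tol^{\,2\log_2\kappa-2}
\end{equation}
thus prevents the stopping criterion from being met. The exponent is unbounded
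in $\kappa$, in contrast with the exponent one in the SIA criteria of
\cite{simoncini,freitag}.

Theorem~\ref{thm:break} places a Ritz value exactly at the target, and it leaves
open whether the subspaces keep improving when no breakdown occurs. They need
not. In the next example the SIRA inner solver is a fixed linear map, the
Galerkin solution on a hyperplane.

\begin{Thm}\label{thm:stag}
Consider {\rm(\ref{example})} with $\kappa\ge\kappa_0$ and $N\ge7$, at steps
$k\le N-5$. For all but finitely many $\delta\in(0,1/2]$, exact SIRA does not break
down, and it has $\|\br_k\|\asymp2^{-k}$ and $\sin\angle(\V_k,\bx)=O(2^{-k})$ as soon
as $q^{k-2}\le\delta$. For every $\delta\in(0,1/2]$, both SIRA and JD have an inexact
run without breakdown in which:

{\rm(a)} the $k$th solve has $\max\{\eps,\eps_r,\teps\}=O(\kappa^2\delta q^{k-1})$;

{\rm(b)} $\sin\angle(\V_k,\bx)\ge\delta/2$ for all $k$, and $\|\br_k\|\ge\|\A\|/2$ for
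$k\ge2$;

{\rm(c)} if $\V_k^+$ is the subspace that an exact solve would produce from $\V_k$,
then
$$
\frac{\sin\angle(\V_k^+,\bx)}{\sin\angle(\V_{k+1},\bx)}=1+O(\kappa^3\delta q^{k-1}).
$$
\end{Thm}

\begin{proof}
Let $\bK=(\bv,\ldots,\B^{k-1}\bv)$. Then $\det(\bK^H\A\bK)$ is a polynomial in
$\delta$, and it is nonzero at $\delta=1$ by Section~\ref{sec:exact}. So for all but
finitely many $\delta$, no $\K_k$ has a zero Ritz value. Lemmas~\ref{lem:poly} and
\ref{lem:exact} then give the claims on exact SIRA.

For the inexact run put
$$
\xi=\sqrt{1+\delta^2},\quad\tilde\bx=\frac{\bx+\delta\bx_2}{\xi},\quad
\tilde\lambda=\tilde\bx^H\A\tilde\bx=\frac{1+2\delta^2}{1+\delta^2}\in[1,\tfrac65],
\quad g=\tilde\lambda^2h\le2h.
$$
Let $\M$ be the hyperplane spanned by $\tilde\bx$ and all the $\be_j$, let
$\tilde\A$ be the compression of $\A$ to $\M$, and let $\tilde\B=\tilde\A^{-1}$.
Thus $\tilde\A\tilde\bx=\tilde\lambda\tilde\bx$ and $\tilde\A\be_j=\A\be_j$. In SIRA
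take $\tilde\bu=\tilde\B\bP_\M\br=\by-\nu\tilde\B\by$, and in JD take its counterpart
from Lemma~\ref{lem:convert}(a). We have $\bv\in\M$, and $\A$ and $\tilde\A$ have
the same Ritz pairs for subspaces of $\M$. So this run is the exact run for
$\tilde\A$. In particular
$\sin\angle(\V_k,\bx)\ge\sin\angle(\M,\bx)=\delta/\xi\ge\delta/2$.

Apply Lemma~\ref{lem:poly} to $\tilde\A$, and write
$\psi(t)=t^kp(1/(\tilde\lambda t))=t^k+\sum_{l<k}c_lt^l$. The Ritz values are
$\tilde\lambda$ times the zeros of $\psi$. The $c_l$ minimize
$|\psi(1)|^2/s+\sum_{l<k}g^{-l}|c_l|^2$, where $s=g^k/(\xi\tilde\lambda)^2$. The
normal equations give
$$
\psi(t)=t^k-bE_k(gt),\qquad b=\frac1{E_k(g)+s}\in[\tfrac12,1],\qquad\psi(1)=sb.
$$
The coefficient of $z^k$ in $p$ has modulus $b\tilde\lambda^k\ge1/2$, so the
subspace grows at every step.

Let $k\ge2$. For $|t|\ge1$ we have $b|E_k(gt)|<|t|^k$. So every zero of $\psi$
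satisfies $|t|<1$, and hence
$$
|t|^k=b|E_k(gt)|=1+g(\re t-1)+O(g^2).
$$
The zeros sum to $bg^{k-1}\le g$, so one of them has real part at most $g$. By the
last display, every zero $t$ of smallest modulus has $\re t\le1/2$ and
$|t|\ge1/2$. For the selected value $\nu=\tilde\lambda t$, the Ritz vector of
Lemma~\ref{lem:poly} therefore satisfies
$$
\tilde\bx^H\hat\by=\frac{\xi\psi(1)}{1-t}=O(g^k).
$$
Its residual $\hat\br=(\A-\nu\I)\hat\by$ has $\be_0$-coordinate $1$. So
$\|\hat\br\|\ge1$, $\|\hat\by\|\ge1/\kappa$, and the unit Ritz vector has
$\tilde\bx^H\by=O(\kappa^{-3})$. The rest of $\by$ lies in the cyclic block, which
gives $\|\br_k\|\ge\kappa/2$ and completes (b). Moreover, (\ref{yBy}) gives
$|\by^H\B\by|\ge h/4$, so the JD step is defined and $\gamma/\nu=O(\kappa^2)$.

The error in the solution of $\A\bu=\hat\br$ is
$$
\bd=\nu(\tilde\bx^H\hat\by)(\B\tilde\bx-\tilde\bx/\tilde\lambda),\qquad
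\|\bd\|=O(\delta g^k).
$$
The $\be_{k+1}$-coordinate of $\B\hat\br$ shows that
$\dist(\B\hat\br,\V_k)\ge\kappa^{-k-1}/2$. Since $g^k\le q^k\kappa^{-k}$,
Lemma~\ref{lem:convert}(a) bounds all three measures by $O(\delta q^{k-1})$. For
$k=1$ we have $\hat\by=\bv$, $\nu=\tilde\lambda b\asymp1$, $\gamma\asymp1$ and
$\|\bd\|=O(\delta)$, and the same lemma gives $O(\kappa^2\delta)$. This proves (a).

For (c), note that $\V_k$ is the hyperplane in
$\Span\{\tilde\bx,\be_1,\ldots,\be_k\}$ with normal vector
$\tilde\bx-\xi\sum_{j<k}\kappa^{j+1}\tilde\lambda^{-j}\be_{j+1}$. Hence
$$
\xi^2\sin^2\angle(\V_k,\bx)=\delta^2+\frac1{1+\xi^2\kappa^2E_k(1/g)}.
$$
As $E_{k+1}(1/g)\le(1+\kappa^2)E_k(1/g)$, we get
$\sin\angle(\V_k,\bx)\le2\kappa\sin\angle(\V_{k+1},\bx)$. The difference of the
projectors onto $\V_k^+$ and $\V_{k+1}$ vanishes on $\V_k$. Its norm is the sine of
the angle between the two expansion vectors, which is at most $\teps$. Therefore
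$$
|\sin\angle(\V_k^+,\bx)-\sin\angle(\V_{k+1},\bx)|
\le\teps\sin\angle(\V_k,\bx)\le2\kappa\teps\sin\angle(\V_{k+1},\bx),
$$
and (c) follows from (a).
\end{proof}

Part (c) is the one-step comparison of \cite[Theorem~4]{jiali}. For small
$\delta$, the product of all these one-step ratios is $1+O(\kappa^3\delta)$,
uniformly in $N$. Yet after $k$ steps, with $q^{k-2}\le\delta$, the subspace of the
inexact run is worse than that of the exact run by a factor of order at least
$2^k\delta$. One-step ratios therefore cannot be multiplied to compare two runs.

\section{A global bound and the sharp accuracy requirement}\label{sec:global}

We now return to an arbitrary matrix, with $\|\bv\|=1$. Some assumption on the
exact run is needed, since a tie between Ritz values makes the selected pair
discontinuous.

\begin{Def}\label{def:reg}
Let $L\ge1$ and $0<\theta<1$, and let $\bw$ be a unit left eigenvector for
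$\lambda=1$. The problem $(\A,\bv)$ is \emph{$(L,\theta)$-regular up to step $m$} if
$\|\B\|\le L$, $|\bw^H\bv|\ge1/L$, and exact SIRA has $\br_k\ne\mathbf0$ for $k<m$ and
$$
|\nu_k|\ge1/L,\qquad|\nu_k-1|\le L\theta^k,\qquad
|\nu'|\ge(1+1/L)\max\{1,|\nu_k|\}
$$
for $k\le m$. Here $\nu'$ runs over the other $k-1$ Ritz values at step $k$.
\end{Def}

By Section~\ref{sec:exact}, example (\ref{example}) with $\delta=1$ and $\bv$
normalized is $(3,1/2)$-regular up to step $N-5$, for every $\kappa\ge\kappa_0$.

In the rest of this section the problem is regular, the constants $C,C_1,C_2\ge1$
depend only on $L$ and $\theta$, and $C$ may change from line to line. Symbols
without a tilde refer to the exact run, for which $\V_k=\K_k$ has dimension $k$ by
Lemma~\ref{lem:poly} and Theorem~\ref{thm:reverse}. Put
$$
\rho=\min\{1,\|\br_1\|,\ldots,\|\br_{m-1}\|\},\qquad\mu_k=1/\nu_k,
$$
$$
Q_k(z)=\prod_{\nu'}(z-1/\nu'),\qquad P_k=(z-\mu_k)Q_k,\qquad P_0=1.
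$$
The zeros of $Q_k$ have modulus at most $L/(L+1)$, and
$1/(L+1)\le|\mu_k|\le L$. By Lemma~\ref{lem:poly}, $Q_k(\B)\bv$ is the selected Ritz
vector and $\A P_k(\B)\bv\perp\K_k$. Also
\begin{equation}\label{ylower}
\|Q_k(\B)\bv\|\ge|Q_k(1)|\,|\bw^H\bv|\ge C^{-k}.
\end{equation}
For a polynomial $\phi$, let $\|\phi\|_1$ be the sum of the moduli of its
coefficients.

\begin{Lem}\label{lem:basis}
{\rm(a)} If $\deg\phi<m$, then $\|\phi\|_1\le C^m\kappa^m\rho^{-1}\|\phi(\B)\bv\|$.

{\rm(b)} If $k\le m$ and $D$ is a linear map from the polynomials of degree less
than $k$ to $\mathbb{C}^n$, then
$\max_{j<k}\|Dz^j\|\le C_1^m\max_{1\le i\le k}\|DQ_i\|$.
\end{Lem}

\begin{proof}
For $j<m$, let $\pi_j$ be the monic Arnoldi polynomial of degree $j$, defined by
$\pi_j(\B)\bv\perp\K_j$, and let $\omega_j=\|\pi_j(\B)\bv\|$. The zeros of $\pi_j$ are
Ritz values of $\B$, so they have modulus at most $L$. We have $\omega_0=1$ and
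$\omega_{j+1}\le L\omega_j$.

(a) For $1\le j<m$ put $\bu=P_j(\B)\bv$. Then
$\A\bu=-\mu_j(\A-\nu_j\I)Q_j(\B)\bv$, so (\ref{ylower}) gives
$\|\bu\|\ge C^{-j}\rho/\kappa$. By Theorem~\ref{thm:reverse},
$$
\omega_j=\dist(\bu,\K_j)\ge C^{-j}\kappa^{-j-1}\rho.
$$
If $\phi=\sum a_j\pi_j$, then $|a_j|\le\|\phi(\B)\bv\|/\omega_j$ by orthogonality.
Since $\|\pi_j\|_1\le(1+L)^j$, (a) follows.

(b) By duality we may assume that $D$ is scalar valued. We need two facts about
the $\pi_j$. The first is
\begin{equation}\label{twoterm}
z\pi_j=P_{j+1}-t_jP_j,\qquad|t_j|\le(2j+1)L.
\end{equation}
Indeed, with $t_j=P_{j+1}(0)/P_j(0)$, the polynomial $\phi=(P_{j+1}-t_jP_j)/z$ is
monic of degree $j$ and $\phi(\B)\bv\perp\K_j$. So $\phi=\pi_j$. Comparing the
coefficients of $z^j$ gives the bound on $t_j$.

The second is the Arnoldi recurrence $z\pi_i=\pi_{i+1}+\sum_{l\le i}a_{li}\pi_l$,
in which $|a_{li}|\le L\omega_i/\omega_l\le L^{i-l+1}$. Fix $R\ge2L$ so large that
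$S=R+2L+1$ satisfies $\theta S<R$. In the norm
$\|\sum a_i\pi_i\|_R=\sum|a_i|R^i$, the recurrence gives
$\|z\phi\|_R\le(R+2L)\|\phi\|_R$. Hence $\|z^j\|_R\le(R+2L)^j$ for $j<m$.

Now let $\Phi=\max_i|DQ_i|$, and define
$$
F\phi=D\Big(\frac{\phi-\phi(1)}{z-1}\Big)\quad(\deg\phi\le k),\qquad
M_j=\max_{0\le i\le j}R^{-i}|F(z\pi_i)|,\qquad M_{-1}=0.
$$
Then $F1=0$ and $|Fz^j|\le M_{j-1}(R+2L)^j$. The coefficients of $Q_i$ are dominated
by those of $(z+1)^{i-1}$, so $|FQ_i|\le M_{i-2}S^{i-1}$. From
$P_i=(z-1)Q_i+(1-\mu_i)Q_i$ and $|1-\mu_i|\le L^2\theta^i$ we obtain
$$
|FP_i|\le\Phi+L^2\theta^iS^{i-1}M_{i-2},\qquad1\le i\le k.
$$
Inserting this and $FP_0=0$ into (\ref{twoterm}) gives, for $0\le j<k$,
$$
M_j\le\big(1+C(j+1)(\theta S/R)^j\big)M_{j-1}+C(j+1)R^{-j}\Phi.
$$
Both $(j+1)(\theta S/R)^j$ and $(j+1)R^{-j}$ are summable, so $M_j\le C\Phi$. The
identity $Dz^j=Fz^{j+1}-Fz^j$ finishes the proof.
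\end{proof}

The next lemma treats the Rayleigh--Ritz step. In the monomial basis its
sensitivity is governed by the square of the constant in
Lemma~\ref{lem:basis}(a), which is the source of the exponent $2m$.

\begin{Lem}\label{lem:ritz}
There is a constant $C_2$ with the following property. Let $k\le m$, and let $T$ be
a linear map from the polynomials of degree less than $k$ to $\mathbb{C}^n$ with
$$
\max_{j<k}\|Tz^j-\B^j\bv\|\le\Delta,\qquad
\zeta:=C_2^m\kappa^{2m+1}\rho^{-2}\Delta\le1.
$$
Then $T$ is injective, and the Ritz value $\tilde\nu$ of smallest modulus for its
range is unique and simple. Its Ritz vector is $T\tilde Q$ for a monic $\tilde Q$ of
degree $k-1$, and
$$
|\tilde\nu-\nu_k|+\|\tilde Q-Q_k\|_1\le\zeta/(2L).
$$
\end{Lem}

\begin{proof}
Each smallness condition below follows from $\zeta\le1$ once $C_2$ is large. Let
$\bK$ and $\tilde\bK=\bK+\bE$ have the columns $\B^j\bv$ and $Tz^j$, $j<k$. Then
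$\|\bK\|\le C^m$, and Lemma~\ref{lem:basis}(a) bounds the pseudoinverse by
$\|\bK^\dagger\|\le C^m\kappa^m/\rho$. So $\tilde\bK$ has full column rank and
$\|\tilde\bK^\dagger\|\le2\|\bK^\dagger\|$. The identity
$$
\tilde\bK^\dagger-\bK^\dagger=-\tilde\bK^\dagger\bE\bK^\dagger
+(\tilde\bK^H\tilde\bK)^{-1}\bE^H(\I-\bK\bK^\dagger)
$$
gives $\|\tilde\bK^\dagger-\bK^\dagger\|\le6\|\bK^\dagger\|^2\|\bE\|$. The two
compressions of $\A$ are represented by $\bX=\bK^\dagger\A\bK$ and
$\tilde\bX=\tilde\bK^\dagger\A\tilde\bK$, and it follows that
$$
\|\tilde\bX-\bX\|\le C^m\kappa^{2m+1}\rho^{-2}\Delta.
$$
By (\ref{action}), $\bY=\bX^{-1}$ is multiplication by $z$ modulo $P_k$, that is, the
companion matrix of $P_k$. Thus $\|\bY\|\le C^m$, the inverse
$\tilde\bY=\tilde\bX^{-1}$ exists, and $\|\tilde\bY-\bY\|\le C^m\|\tilde\bX-\bX\|$.

Put $c=(L+1)^{-2}/3$. By regularity the zeros of $Q_k$ have modulus at most
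$|\mu_k|-3c$. So $|P_k(t)|\ge c^k$ on the circles $|t-\mu_k|=c$ and
$|t|=|\mu_k|-2c$. On these circles, one column of $t\I-\bY$ has norm at most $C^m$
and the others have norm at most $C$. Cramer's rule and Hadamard's inequality give
$\|(t\I-\bY)^{-1}\|\le C^m$. Hence $\tilde\bY$ has one eigenvalue $1/\tilde\nu$
inside the first circle and $k-1$ eigenvalues inside the second. The spectral
projectors of $\bY$ and $\tilde\bY$ for the first circle differ by at most
$C^m\|\tilde\bY-\bY\|$.

Apply the perturbed projector to the eigenvector $Q_k$ of $\bY$ and divide by the
coefficient of $z^{k-1}$. This gives $\tilde Q$ with
$\|\tilde Q-Q_k\|_1\le C^m\|\tilde\bY-\bY\|$. The coefficient of $z^{k-1}$ in
$\tilde\bY\tilde Q$ is $1/\tilde\nu$, so a bound of the same form holds for
$|1/\tilde\nu-\mu_k|$, and then for $|\tilde\nu-\nu_k|$.
\end{proof}

\begin{Thm}\label{thm:global}
There is a constant $C=C(L,\theta)$ with the following property. Let $(\A,\bv)$ be
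$(L,\theta)$-regular up to step $m$, and suppose that
$$
\Theta:=C^m\kappa^{2m+3}\rho^{-2}\eta<\rho.
$$
Then any SIRA or JD run from $\bv$ whose solves meet the tolerance $\eta$ reaches
step $m$ without breakdown. With suitable phases of the Ritz vectors,
$$
|\tilde\nu_k-\nu_k|+\|\tilde\by_k-\by_k\|+\|\tilde\br_k-\br_k\|\le\Theta,
\qquad1\le k\le m.
$$
\end{Thm}

\begin{proof}
Put $\Phi=8L(2L)^m\kappa\eta$ and $\Delta=2m(LC_1)^m\Phi$, and let $\zeta$ be as in
Lemma~\ref{lem:ritz}. If the constant in $\Theta$ is large, then
$\zeta\le C_1^{-m}$, $\Delta\le1$ and $\eta\le1/(2\kappa)$. We construct a linear map
$T$, one degree at a time, such that $\tilde\V_k$ is the image of the polynomials of
degree less than $k$ and
\begin{equation}\label{induct}
\|Tz^j-\B^j\bv\|\le\Delta,\qquad j<k.
\end{equation}
For $k=1$ take $T1=\bv$.

Assume this for some $k\le m$. By Lemma~\ref{lem:ritz}, $\dim\tilde\V_k=k$, and at
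each step $i\le k$ the selected Ritz vector is a multiple of $T\tilde Q_i$, where
$$
\|\tilde Q_i-Q_i\|_1\le\zeta/2,\qquad|\tilde\nu_i|\ge1/(2L),\qquad
\|T\tilde Q_i\|\le2(2L)^m.
$$
Also $\|T\tilde Q_k-Q_k(\B)\bv\|\le C^m\zeta$. By (\ref{ylower}), the normalized Ritz
vectors differ by at most $C^m\zeta$, and so their residuals differ by at most
$C^m\kappa\zeta$. This is the asserted bound at step $k$. If $k<m$, it implies
$\tilde\br_k\neq\mathbf0$.

Let $k<m$. By Lemma~\ref{lem:convert}(b), $\tilde\V_{k+1}$ is obtained by adding a
vector $\B T\tilde Q_k+\bff_k$ with $\|\bff_k\|\le\Phi$. Extend $T$ to degree $k$ by
letting $T(z\tilde Q_k)$ be this vector. For $\deg\phi<k$ define
$$
D\phi=T(z\phi)-\B T\phi,\qquad\Lambda=\max_{j<k}\|Dz^j\|.
$$
By construction $D\tilde Q_i=\bff_i$ for all $i\le k$. So
$\|DQ_i\|\le\Phi+\Lambda\zeta/2$, and Lemma~\ref{lem:basis}(b) gives
$\Lambda\le C_1^m\Phi+\Lambda/2$. Hence, for $j\le k$,
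$$
\|Tz^j-\B^j\bv\|=\Big\|\sum_{i<j}\B^{j-1-i}Dz^i\Big\|\le mL^m\Lambda\le\Delta.
$$
This is (\ref{induct}) for $k+1$, with the same $\Delta$.
\end{proof}

We can now combine the two directions. Fix $L\ge3$ and $\theta\in[1/2,1)$, and fix
$c\in(0,1)$ small enough that (\ref{rate}) implies $\|\br_k\|\ge c^k$. Consider all
problems, of any order, that have condition number at most $\kappa$, are
$(L,\theta)$-regular up to step $m$, and have $\|\br_k\|\ge c^k$ for $k\le m$. Let
$\eta_*(m,\kappa)$ be the supremum of those $\eta$ for which every run with
tolerance $\eta$, on every such problem, reaches step $m$ with
$\|\tilde\br_m\|\le2\|\br_m\|$.

\begin{Cor}\label{cor:sharp}
There is a constant $C=C(L,\theta,c)$ such that, for both SIRA and JD, all $m\ge9$
and all $\kappa\ge\kappa_0$,
$$
C^{-m}\kappa^{-2m-3}\le\eta_*(m,\kappa)\le C\,4^m\kappa^{-2m+6}.
$$
In particular $\log(1/\eta_*)=2m\log\kappa+O(m+\log\kappa)$. The same bounds hold if
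only real normal matrices are admitted, and whichever of $\eps$, $\eps_r$ is used
as the stopping criterion.
\end{Cor}

\begin{proof}
We have $\rho\ge c^m$. So $\eta=C^{-m}\kappa^{-2m-3}$ with $C$ large gives
$\Theta<c^m\le\|\br_m\|$ in Theorem~\ref{thm:global}, which proves the left
inequality. For the right one, apply Theorem~\ref{thm:break} with $k=m-1$ and
$N=m+5$. The problem belongs to the class, all solves have
$\max\{\eps,\eps_r\}=O(q^{2m-6})$, and $\|\tilde\br_m\|\ge\kappa/2>2\|\br_m\|$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The one-step theory of \cite{jiali} cannot be extended to a general guarantee
that low or modest inner accuracy preserves convergence. This is so even for
normal matrices with a well separated eigenvalue and a regular exact run. For
regular problems whose residuals decay at most geometrically, unrestarted SIRA and
fixed-target JD need $2m\log_{10}\kappa+O(m+\log\kappa)$ inner digits in the worst
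case to follow $m$ exact steps, and that many suffice. Controlling the expansion
vectors to a fixed accuracy does not remove the difficulty, as
Theorem~\ref{thm:stag} shows.

Our examples use a spectrum that surrounds the target, standard extraction and
adversarial errors. They give no lower bound for Hermitian matrices, for
restarted algorithms, or for the harmonic and refined methods of \cite{jiali2}.
It would also be useful to know how the requirement changes when the errors are
random or come from a prescribed Krylov solver.

\end{document}
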